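\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\hH}{\widehat{\mathcal H}}
\newcommand{\cU}{\mathcal U}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\err}{\mathcal L^{0\text{-}1}_{\bm\alpha}}
\newcommand{\tm}{\theta_{\mathrm{merge}}}

\title{\bf Tight Generalization Bounds for Model Merging\\ via Separated Basins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model merging turns several fine-tuned networks into one, often by fitting a few coefficients on unlabeled data. Dalili and Mahdavi gave a flatness-aware PAC-Bayes bound for the merged model. It needs a linearized network and a convex smooth loss, covers only convex combinations of checkpoints, and has the risk being bounded on both sides. We remove these restrictions and prove matching lower bounds. (i) For any network, bounded loss, merging rule and family of neighborhoods, we bound the risk of the deterministic merged model by the teachers' PAC-Bayes terms, the worst calibration discrepancy near the learned coefficients, and the logarithm of a combinatorial \emph{separation number}. (ii) For every family of closed neighborhoods, ReLU networks attain this complexity term up to an additive $O(\log m)$, where $m$ is the calibration size. In particular, an ellipsoid whose orientation is chosen from the data is charged for its shortest axis, however large its volume. (iii) For linearized networks we prove a dimension-free bound whose dependence on the radius and the mini-batch size of sharpness-aware minimization is optimal up to one logarithm. Together these results bound the test error of \texttt{SAMerging} in terms of its own objective.
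\end{abstract}

\section{Introduction}

Fine-tuning a pretrained network on $T$ tasks leaves $T$ checkpoints. Model merging replaces them with one network by adding scaled task vectors to the pretrained weights \cite{ilharco}. The scaling coefficients can be fitted, layer by layer, on a small unlabeled calibration set \cite{yang}. The \texttt{SAMerging} method of Dalili and Mahdavi \cite{dm} fits them by distillation from the checkpoints, combined with sharpness-aware minimization (SAM) \cite{foret}. Its objective is the largest distillation loss in a ball around the coefficients. We ask what a small value of such an objective guarantees about test risk.

The main theorem of \cite{dm}, their Theorem~2, is a first answer. Take Gaussian task posteriors with means $\mu_t$, evaluation weights $\bm\alpha$, and a convex combination $\tm=\sum_t\beta_t\mu_t$. The theorem has the form
\begin{equation}\label{eq:old}
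\cL_{\bm\alpha}(\tm)\le\sum_t\beta_t\,(\text{PAC-Bayes term of task }t)
+\big[\cL_{\bm\alpha}(\tm)-\cL_{\bm\beta}(\tm)\big]+\text{remainder},
\end{equation}
where the nonnegative remainder involves population gradients and kernels. It assumes the neural tangent kernel (NTK) linearization and a bounded, convex, smooth loss, and its authors leave the nonlinear case open. The right side cannot be evaluated from data. The layer-wise coefficients, the calibration sample and the SAM radius do not appear in it.

Our contributions are as follows.
\begin{itemize}
\item We prove a bound for the deterministic merged model with no linearization, convexity, smoothness or continuity assumption, and with no population quantity on the right (Theorem~\ref{thm:main}). The coefficients, and the shape of the neighborhood used to measure flatness, may be chosen from the calibration data. Under the hypotheses of \cite{dm} we recover \eqref{eq:old} without its remainder (Remark~\ref{rem:old}).
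\item We show that the complexity term is optimal for every family of closed neighborhoods (Theorem~\ref{thm:lower}), and we estimate it for balls, boxes and ellipsoids (Proposition~\ref{prop:sep}).
\item In the NTK regime we remove the dimension. Let $a$ be the SAM disagreement with the teachers, at radius $\rho$ and batch size $b$, for coefficients of norm at most $R$. The worst possible population disagreement is of order $\min\{1,\,a+(R/\rho)^2(1+ba)/m\}$, up to one logarithm (Theorem~\ref{thm:ntk}).
\item We bound the classification error by the \texttt{SAMerging} objective, with linear rather than square-root dependence on the distillation loss (Theorem~\ref{thm:kd}).
\end{itemize}

\section{Related Work}

\paragraph{Generalization of merged models.}
Li et al.\ \cite{li} bound the expected excess error of merged SGD-trained experts by stability, under smoothness and a Polyak--\L{}ojasiewicz-type condition. Kim et al.\ \cite{kim} obtain non-vacuous certificates by applying PAC-Bayes bounds to the merging coefficients. They use labeled target data, and they randomize or discretize the coefficients. We certify the unmodified network and use no calibration labels.

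\paragraph{Disagreement and distillation.}
Transferring a guarantee between predictors through unlabeled disagreement is an established idea \cite{kaar}, and Proposition~\ref{prop:dec} is an instance of it. Bazinet et al.\ \cite{bazinet} develop it for deep networks. Their target is fixed before the unlabeled sample is drawn, and a surrogate fitted on that sample is handled by a union bound over a discrete class. Our merged model is fitted on that sample over a continuum.

\paragraph{Flatness and generalization.}
Flatness was proposed as a complexity measure by Hochreiter and Schmidhuber \cite{hs}. The bounds for SAM and adaptive SAM \cite{foret,kwon} assume that Gaussian noise does not lower the test loss of the learned weights. Other bounds pay for local VC dimensions \cite{cha} or need smooth losses and predictors \cite{paquin}. The closest earlier upper bound is that of Norton and Royset \cite{norton}. They obtain an $O(m^{-1/2})$ bound, free of Lipschitz constants, for balls of one fixed radius by covering level sets of the population risk. The symmetric case of our Lemma~\ref{lem:het} refines their idea. Schliserman et al.\ \cite{svk} show that flat minima can fail to generalize in convex problems of exponentially large dimension. Our contribution here is the treatment of arbitrary neighborhoods, with a matching lower bound for each family. The key step, Lemma~\ref{lem:union}, is a probabilistic counterpart of the theorem of Harutyunyan et al.\ \cite{hlnt} that the fractional domination number of a digraph is at most twice its independence number.

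\paragraph{Batch size in SAM.}
Foret et al.\ \cite[Section~4.1]{foret} observed that sharpness measured on smaller batches predicts generalization better, which their bound does not explain. Andriushchenko and Flammarion \cite{af} study the effect through implicit bias in diagonal linear networks. At batch size one, Theorem~\ref{thm:ntk}(a) is a classical margin bound, and its last step is the Gaussian argument of Langford and Shawe-Taylor \cite{lst}. We know of no earlier bound with tight dependence on the batch size.

\section{Methodology}

We first bound the risk of an arbitrary merged network and show that the bound is tight. We then determine how much linearization adds. Finally, we apply both bounds to multi-teacher distillation. Appendix~\ref{apx:def} lists the standard facts we use, and Appendix~\ref{apx:proofs} contains the proofs.

\subsection{Generalization without linearization}

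\noindent\textbf{Setting.}
Task $t\in[T]$ has a distribution $\cD_t$ on $\mathcal X\times\mathcal Y$, with $K=|\mathcal Y|\ge2$ labels, and an i.i.d.\ training sample $S_t$ of size $n_t$. The network outputs scores $f_\theta(x)\in\R^K$, and the loss $\ell$ takes values in $[0,1]$. We write $\cL_{\cD_t}$ and $\widehat\cL_{S_t}$ for the population and empirical risks. The risk of a posterior is its average risk. For a fixed probability vector $\bm\alpha$, let $\cL_{\bm\alpha}=\sum_t\alpha_t\cL_{\cD_t}$. For the $0$-$1$ loss, with ties counted as errors, we write $\err$. All functions and data-dependent choices are assumed jointly measurable.

Fine-tuning produces checkpoints $\theta_t$ and posteriors $Q_t$, which we call the teachers. A \emph{merging rule} is any map $\lambda\mapsto\theta_\lambda$ on a set $\Lambda$. The teachers and the rule may depend on the training samples. The main example is layer-wise merging of $L$ parameter blocks, starting from pretrained weights $\theta_0$:
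\[
\theta_\lambda^{\,l}=\theta_0^{\,l}+\sum_t\lambda_t^{\,l}(\theta_t^{\,l}-\theta_0^{\,l}),\qquad \Lambda=\R^d,\quad d=TL .
\]

\noindent\textbf{Calibration data.}
Independently of training and of one another, the tasks supply sets $\mathcal B_t$ of $k_t\ge1$ i.i.d.\ unlabeled inputs. Put $m=\lfloor\min_tk_t/\alpha_t\rfloor$. Calibration is \emph{proportional} if $k_t=\alpha_tm$ for all $t$, in which case $m$ is the total number of inputs.

\medskip\noindent\textbf{Label-free heterogeneity.}
A \emph{discrepancy} is a function $h_t(\lambda,x)\in[0,1]$ fixed before calibration. Its population and empirical averages are
\[
\cH(\lambda)=\sum_t\alpha_t\,\E_{x\sim\cD_t}h_t(\lambda,x),\qquad
\hH(\lambda)=\sum_t\frac{\alpha_t}{k_t}\sum_{x\in\mathcal B_t}h_t(\lambda,x).
\]
Unless stated otherwise we use
\begin{equation}\label{eq:h}
h_t(\lambda,x)=\max_{y\in\mathcal Y}\Big[\ell(f_{\theta_\lambda}(x),y)-\E_{\theta\sim Q_t}\ell(f_\theta(x),y)\Big]_+ .
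\end{equation}
For the $0$-$1$ loss and a point-mass $Q_t$, this indicates that the teacher has a unique top label and the merged model fails to predict it.

\begin{proposition}\label{prop:dec}
For every $\lambda$, we have $\cL_{\bm\alpha}(\theta_\lambda)\le\sum_t\alpha_t\cL_{\cD_t}(Q_t)+\cH(\lambda)$.
\end{proposition}

\noindent\textbf{Flatness through basins.}
The coefficients are fitted on the calibration data, so $\hH$ may underestimate $\cH$ there. A flatness measure instead looks at the largest value of $\hH$ nearby. We allow any meaning of ``nearby.''

\begin{definition}
A \emph{basin} is a pair $(\lambda,U)$ with $\lambda\in U\subseteq\Lambda$, and $\lambda$ is its center. Basins $(\lambda,U)$ and $(\lambda',U')$ are \emph{separated} if $\lambda\notin U'$ and $\lambda'\notin U$. The \emph{separation number} $N(\cU)$ of a family $\cU$ is the supremum of the sizes of its pairwise separated subfamilies. The family is \emph{symmetric} if each center $\lambda$ has one set $U(\lambda)$, and $\lambda'\in U(\lambda)\iff\lambda\in U(\lambda')$ for all centers.
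\end{definition}

The balls of SAM form a symmetric family. Neighborhoods whose size or shape varies with the center or with the data, as in \cite{hs,kwon}, in general do not. The next lemma shows that any family can be treated as if it had only $2N(\cU)$ members.

\begin{lemma}[Union bound over basins]\label{lem:union}
Let $(\hat\lambda,\hat U)$ be a random member of $\cU$, and let $F\subseteq\Lambda$ be a random set, with arbitrary dependence between them. Let $A\subseteq\Lambda$ be fixed, with $\Pr(u\in F)\le\varepsilon$ for every $u\in A$. If $N(\cU)<\infty$, then
\[
\Pr(\hat\lambda\in A,\ \hat U\subseteq F)\le 2N(\cU)\,\varepsilon .
\]
\end{lemma}

Let $\kl(a\|p)$ be the Bernoulli relative entropy, and let $\kl^{-1}(a,c)=\sup\{p\in[a,1]:\kl(a\|p)\le c\}$. This function is nondecreasing in $a$ and satisfies
\begin{equation}\label{eq:inv}
\kl^{-1}(a,c)\le\min\big\{a+\sqrt{c/2},\ (\sqrt a+\sqrt c)^2\big\}.
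\end{equation}

\begin{lemma}\label{lem:het}
Fix a discrepancy, a family $\cU$ and $\delta\in(0,1)$ before calibration. Let $(\hat\lambda,\hat U)\in\cU$ be chosen from the data in any way, and let $\hat a$ be $\sup_{u\in\hat U}\hH(u)$ rounded up to a multiple of $1/m$. With probability at least $1-\delta$,
\[
\cH(\hat\lambda)\le\kl^{-1}\Big(\hat a,\ \frac{\log N(\cU)+\log(2m/\delta)}{m}\Big).
\]
If $\cU$ is symmetric, this holds for all basins at once, without the rounding and without the factor $2m$.
\end{lemma}

Combining this estimate with the teachers' guarantees gives our main bound.

\begin{theorem}[Generalization of the merged model]\label{thm:main}
Take any network, any loss with values in $[0,1]$, and any teachers and merging rule. Fix a data-free prior $P$, constants $\eta_t\in(0,2)$, and positive $\delta_0,\dots,\delta_T$ with sum $\delta<1$. Put
\[
\PB_t=\frac1{1-\eta_t/2}\Big(\widehat\cL_{S_t}(Q_t)+\frac{\KL(Q_t\|P)+\log(1/\delta_t)}{\eta_tn_t}\Big).
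\]
Let $\cU$, $(\hat\lambda,\hat U)$ and $\hat a$ be as in Lemma~\ref{lem:het}, for the discrepancy \eqref{eq:h}. With probability at least $1-\delta$ over the training and calibration data,
\[
\cL_{\bm\alpha}(\theta_{\hat\lambda})\le\sum_{t=1}^T\alpha_t\PB_t+\kl^{-1}\Big(\hat a,\ \frac{\log N(\cU)+\log(2m/\delta_0)}{m}\Big).
\]
\end{theorem}

The bound has three parts: the quality of each teacher on its own task, the observed heterogeneity and sharpness $\hat a$, and the price $\log N(\cU)$ of choosing a basin. Each $\PB_t$ is a single number that the owner of $S_t$ can report, so the merger needs no training data.

\begin{remark}\label{rem:old}
In the setting of \cite[Theorem~2]{dm}, the prior and posteriors are Gaussian. Posteriors with finite divergence from $P$ then have the same affine support $V$ as $P$. Under linearization, $\theta\mapsto\ell(f_\theta(x),y)$ is convex and bounded on $V$, and hence constant. Thus \eqref{eq:h} vanishes at $\tm\in V$, and $\widehat\cL_{S_t}(Q_t)=\widehat\cL_{S_t}(\mu_t)$. Proposition~\ref{prop:dec} with weights $\bm\beta$, together with the teachers' bounds, gives $\cL_{\bm\beta}(\tm)\le\sum_t\beta_t\PB_t$. This is \eqref{eq:old} with no remainder. It also shows that those hypotheses must be weakened to cover any merge that changes the loss.
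\end{remark}

\subsection{Optimality for every notion of flatness}

We next show that the price $\log N(\cU)$ is necessary for each family, even with perfect teachers.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Consider layer-wise merging, the $0$-$1$ loss, point-mass teachers and proportional calibration. Let $\delta\in(0,\frac12)$, let $a\in\{0,\frac1m,\dots,\frac{m-1}m\}$, and let $N\ge2(m+1)\delta$ be an integer. Put
\[
p=\kl^{-1}\Big(a,\ \frac{\log N-\log(2(m+1)\delta)}{m}\Big).
\]
\begin{enumerate}
\item[(a)] Let $\cU$ be any family of closed basins in $\R^d$ with $N(\cU)\ge N+T$. There are a ReLU network, binary tasks and error-free teachers such that, with probability greater than $\delta$, some $(\lambda,U)\in\cU$ satisfies
\[
\sup_{u\in U}\hH(u)\le a\qquad\text{and}\qquad\err(\theta_\lambda)=p .
\]
\item[(b)] Let $\cU$ consist of the sup-norm balls of radius $\rho\in(0,1)$ with centers in $[0,1]^d$. Then $N(\cU)=\lceil1/\rho\rceil^d$. For $N=N(\cU)$, the conclusion of (a) holds with a weight-tied ReLU network of only $O(d\log(2/\rho))$ units.
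\end{enumerate}
\end{theorem}

The two theorems have the same function $\kl^{-1}$ and the same coefficient on $\log N(\cU)$. Their complexity terms differ by an additive $O(\log m)$. For general networks, comparing notions of flatness therefore reduces to estimating separation numbers. Write $B(\lambda,\rho)$ for a closed Euclidean ball.

\begin{proposition}\label{prop:sep}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] For the balls of radius $\rho$ centered in $B(0,R)$, we have $(R/\rho)^d\le N(\cU)\le(1+2R/\rho)^d$.
\item[(ii)] Let $\Pi$ be a prior on $\R^d$. For the balls $B(\lambda,\rho)$, of all radii, with $\Pi(B(\lambda,\rho/2))\ge e^{-s}$, we have $N(\cU)\le e^s$.
\item[(iii)] Let $V\ge1$ be an integer. For the axis-parallel boxes centered in $[0,1]^d$ with half-widths $2^{-v_i}$, where the $v_i\ge0$ are integers and $\sum_iv_i\le V$, we have $2^V\le N(\cU)\le2^V\binom{V+d}{d}$.
\item[(iv)] Fix an ellipsoid with shortest semi-axis $\rho$. For all its rotated copies centered in $B(0,R)$, we have $(R/2\rho)^{(d-1)/2}\le N(\cU)\le(1+2R/\rho)^d$.
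\end{enumerate}
\end{proposition}

By (i), layer-wise SAM with $k$ inputs per task pays $L\log(1+2R/\rho)/k$ for the choice of coefficients. Part (ii) gives a PAC-Bayes form in which the radius is also learned. Apply Lemma~\ref{lem:het} for $s=1,2,\dots$ with failure probability $\delta_0/(s(s+1))$. Then $\log N(\cU)$ may be replaced by $s+\log(s(s+1))$ for any integer $s\ge1$ with $\Pi(B(\hat\lambda,\hat\rho/2))\ge e^{-s}$.

Parts (iii) and (iv) test the principle that the cost of a basin is its negative log-volume. For boxes this is correct up to a factor $O(\log d)$. For freely oriented ellipsoids it fails. An ellipsoid with one semi-axis $\rho$ and all others $R$ has log-volume cost $\log(R/\rho)$, but its true cost is at least $\frac{d-1}2\log(R/2\rho)$.

\subsection{The linearized regime and the SAM batch size}

In this subsection and the next, calibration is proportional, $m\ge2$, and $R\ge\rho>0$ are fixed. Index the calibration inputs by $i\in[m]$, and write $h_i(\lambda)$ for their discrepancies.

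SAM is run on mini-batches, with a separate perturbation for each batch. Let $I$ be a random $b$-subset of $[m]$ with $\Pr(i\in I)=b/m$ and $\Pr(i,j\in I)\le(b/m)^2$ for $i\ne j$. Uniform batches qualify, as do batches drawn proportionally from each task. Define
\begin{equation}\label{eq:batch}
\hH^{\rho,b}(\lambda)=\E_I\ \sup_{\|\epsilon\|\le\rho}\ \frac1b\sum_{i\in I}h_i(\lambda+\epsilon).
\end{equation}
This is at least $\sup_{B(\lambda,\rho)}\hH$, so Theorem~\ref{thm:main} applies at every batch size. In the examples behind Theorem~\ref{thm:lower}, the center of the basin is the worst point for every input. Smaller batches therefore give no better guarantee for general networks. For linearized networks they do.

Call a discrepancy \emph{polyhedral} if each $h_t(\cdot,x)$ is the indicator of a union of at most $K$ sets $\{u:\langle w,u\rangle\ge c\}$. Under the NTK linearization, the scores of a layer-wise merge are affine in $\lambda$. Then \eqref{eq:h} is polyhedral for the $0$-$1$ loss and point-mass teachers. The next lemma shows that a perturbation shared by a whole batch still detects individual examples with small margins.

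\begin{lemma}\label{lem:margin}
Let the discrepancy be polyhedral. Fix $\lambda$, and put $a=\hH^{\rho,b}(\lambda)$ and $r=\lfloor16ba\rfloor+1$. At most $32am$ of the sets $\{h_i=1\}$ lie within distance $\rho/\sqrt{7r}$ of $\lambda$.
\end{lemma}

\begin{theorem}[Dimension-free bound]\label{thm:ntk}\leavevmode
\begin{enumerate}
\item[(a)] Let the discrepancy be polyhedral. With probability at least $1-\delta$, every $\|\lambda\|\le R$ satisfies, with $a=\hH^{\rho,b}(\lambda)$,
\[
\cH(\lambda)\le128\,a+36\,\frac{R^2}{\rho^2}\cdot\frac{(1+16ba)\log(Km)}{m}+\frac{4\log(1/\delta)}{m}.
\]
\item[(b)] Let $a\in\{0,\frac1b,\dots,1\}$ and $L\ge2\max_tk_t$. There are binary tasks, a model affine in its parameters and error-free teachers such that, with probability at least $\frac12$, some layer-wise merge with $\|\lambda\|\le R$ has $\hH^{\rho,b}(\lambda)\le a$ and
\[
\err(\theta_\lambda)=\cH(\lambda)\ge\frac1{10}\min\Big\{1,\ a+\frac{R^2}{\rho^2}\cdot\frac{1+ba}{m}\Big\}.
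\]
\end{enumerate}
\end{theorem}

The upper bound involves no kernel, feature norm or dimension. Up to the logarithm, every batch size $b\le m\rho^2/R^2$ gives the same form of guarantee as perturbing each example separately. Above this threshold the multiplier on $a$ grows linearly in $b$, and it reaches order $R^2/\rho^2$ for full-batch SAM. By (b), this growth is unavoidable.

\subsection{Guarantees for multi-teacher distillation}

Let $q_\lambda(\cdot|x)$ be the softmax of the layer-wise merged model, and let $p_t(\cdot|x)$ be the predictive distribution of teacher $t$. Define $\cL_{\mathrm{KD}}^{\rho,b}$ by \eqref{eq:batch}, with $h_t(\lambda,x)$ replaced by $\KL(p_t(\cdot|x)\|q_\lambda(\cdot|x))$. This is the \texttt{SAMerging} objective. The teachers' error is
\[
\mathcal E=\sum_t\alpha_t\,\E_{(x,y)\sim\cD_t}\big[1-p_t(y|x)\big].
\]
It does not depend on $\lambda$. If $p_t$ is the softmax averaged over $Q_t$, then $\sum_t\alpha_t\PB_t$ bounds $\mathcal E$ as in Theorem~\ref{thm:main}, using the loss $\ell(s,y)=1-\mathrm{softmax}(s)_y$.

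\begin{theorem}[Error in terms of the objective]\label{thm:kd}
Write $J=\cL_{\mathrm{KD}}^{\rho,b}(\lambda)$. Each of the following holds with probability at least $1-\delta$, for all $\|\lambda\|\le R$.
\begin{enumerate}
\item[(a)] For any network,
\[
\sqrt{\err(\theta_\lambda)}\le\sqrt{2\mathcal E}+\sqrt{2J}+\sqrt{\frac{d\log(1+2R/\rho)+\log(1/\delta)}{m}} .
\]
\item[(b)] Suppose that for each $x$ there is an affine map $g_x$, fixed before calibration, with $\|f_{\theta_u}(x)-g_x(u)\|_\infty\le\xi$ whenever $\|u\|\le R+\rho$. Then, for an absolute constant $C$,
\[
\err(\theta_\lambda)\le Ce^{4\xi}\Big(\mathcal E+J+\frac{R^2}{\rho^2}\cdot\frac{(1+bJ)\log(Km)}{m}\Big)+\frac{4\log(1/\delta)}{m}.
\]
\end{enumerate}
\end{theorem}

Suppose that the empirical distillation loss $\cL_{\mathrm{KD}}$ has a $\gamma$-Lipschitz gradient on $B(\lambda,\rho)$. For $b=m$, Taylor's theorem then gives $J\le\cL_{\mathrm{KD}}(\lambda)+\rho\|\nabla\cL_{\mathrm{KD}}(\lambda)\|+\gamma\rho^2/2$. This yields a gradient measure of flatness like the one in \cite{dm}, but it is evaluated on the sample and needs smoothness only near the output.

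\begin{remark}
The proof of (a) starts from the population inequality
\[
\sqrt{\err(\theta_\lambda)}\le\sqrt{2\mathcal E}+\Big(2\sum_t\alpha_t\,\E_{x\sim\cD_t}\KL(p_t\|q_\lambda)\Big)^{1/2}.
\]
With deterministic labels, as in the proof of \cite[Theorem~3]{dm}, the inequality $1-p\le-\log p$ shows that this right side is at most theirs. They use it to bound $\err$ itself. Their bound can therefore be replaced by its square.
\end{remark}

\section{Conclusion}

Worst-case flatness controls the risk of a deterministic merged model without linearization. For general networks its price is the logarithm of the separation number, whatever neighborhoods are used. For linearized networks the dimension disappears, and the SAM batch size determines how informative the objective is.

\paragraph{Limitations and future work.}
A numerical certificate needs an upper bound on the supremum over a basin, which may be expensive to compute. One normalized ascent step is not enough without further regularity: basins consisting of a center and the sphere of radius $\rho$ around it have infinite separation number. Our lower bounds concern guarantees that hold for every choice of coefficients, and a particular optimizer or architecture may do better. In particular, we do not explain the success of layer-wise merging with $16$ inputs per task reported in \cite{dm}. The terms $\PB_t$ may be loose for large networks, and any other valid bounds on the teachers can replace them. The logarithm in Theorem~\ref{thm:ntk} and the exact exponent in Proposition~\ref{prop:sep}(iv) remain open.

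\appendix
\section{Standard Facts}\label{apx:def}

We use the following classical results.
\begin{itemize}
\item \emph{Tur\'an's theorem.} A graph with $v$ vertices and no independent set of size greater than $N$ has at least $v^2/(2N)-v/2$ edges.
\item \emph{Entropy inequalities.} Pinsker's inequality states that $\mathrm{TV}(p,q)\le\sqrt{\KL(p\|q)/2}$. Comparison with the Hellinger distance gives $\kl(a\|p)\ge(\sqrt p-\sqrt a)^2$. These two imply \eqref{eq:inv}.
\item \emph{Binomial lower bound} \cite[Theorem~11.1.4]{ct}. If $ma$ is an integer, then $\Pr(\mathrm{Bin}(m,p)=ma)\ge e^{-m\kl(a\|p)}/(m+1)$.
\end{itemize}
The next lemma contains the bounds of Hoeffding \cite{hoeffding} and Catoni \cite{catoni}. We give the proof because our examples are weighted and not identically distributed.

\begin{lemma}\label{lem:conc}
Let $Z_i(u)\in[0,1]$ depend on a parameter $u$ and on the $i$th of several independent examples. Let $w_i\in[0,1/m]$ sum to one. Put $\widehat Z(u)=\sum_iw_iZ_i(u)$ and $Z(u)=\E\widehat Z(u)$.
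\begin{enumerate}
\item[(i)] For fixed $u$ and $0\le a\le Z(u)$, we have $\Pr(\widehat Z(u)\le a)\le e^{-m\kl(a\|Z(u))}$. Consequently, $\Pr\big(Z(u)>\kl^{-1}(\widehat Z(u),c)\big)\le e^{-mc}$.
\item[(ii)] Fix a prior $\Pi$ and $\eta\in(0,2)$. With probability at least $1-\delta$, every $Q$ satisfies
\[
\E_QZ\le\frac1{1-\eta/2}\Big(\E_Q\widehat Z+\frac{\KL(Q\|\Pi)+\log(1/\delta)}{\eta m}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s\ge0$ and suppress $u$. Jensen's inequality with $mw_i\le1$, convexity of the exponential, and the weighted AM--GM inequality give, in turn,
\[
\E e^{-sm\widehat Z}\le\prod_i\big(\E e^{-sZ_i}\big)^{mw_i}\le\prod_i\big(1-(1-e^{-s})\E Z_i\big)^{mw_i}\le\big(1-(1-e^{-s})Z\big)^m .
\]
Markov's inequality, optimized over $s$, gives (i). The display also gives $\E e^{m[(1-e^{-\eta})Z-\eta\widehat Z]}\le1$. Average this over $\Pi$, and apply Markov's inequality and the change-of-measure inequality $\E_Q\phi\le\KL(Q\|\Pi)+\log\E_\Pi e^\phi$. Since $1-e^{-\eta}\ge\eta(1-\eta/2)$, part (ii) follows.
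\end{proof}

\section{Proofs of Lemmas and Theorems}\label{apx:proofs}

\subsection{Proof of Proposition~\ref{prop:dec}}
By \eqref{eq:h}, every $(x,y)$ satisfies $\ell(f_{\theta_\lambda}(x),y)\le\E_{\theta\sim Q_t}\ell(f_\theta(x),y)+h_t(\lambda,x)$. Average over $\cD_t$ and then over $t$. \qed

\subsection{Proof of Lemma~\ref{lem:union}}
Write $N=N(\cU)$, and let $\pi$ be the probability to be bounded. Take $n$ independent copies $(\lambda_i,U_i,F_i)$ of $(\hat\lambda,\hat U,F)$. Call $i$ \emph{bad} if $\lambda_i\in A$ and $U_i\subseteq F_i$. The number $v$ of bad indices has $\E v=n\pi$ and $\E v^2\ge n^2\pi^2$.

Join two bad indices when their basins are not separated. This graph has no independent set of size greater than $N$. By Tur\'an's theorem, its expected number of edges is at least $n^2\pi^2/(2N)-n\pi/2$.

Every edge can be ordered as $(i,j)$ so that $\lambda_j\in U_i\subseteq F_i$. For $i\ne j$, the set $F_i$ is independent of the $j$th copy, and a bad $j$ has $\lambda_j\in A$. Hence $\Pr(j\text{ is bad},\ \lambda_j\in F_i)\le\pi\varepsilon$. Comparing the two counts,
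\[
\frac{n^2\pi^2}{2N}-\frac{n\pi}2\le n^2\pi\varepsilon .
\]
Thus $\pi\le2N\varepsilon+N/n$. Let $n\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:het}}
We may assume that $N=N(\cU)$ is finite. Put $c=\frac1m\log(2mN/\delta)$. For $j=0,\dots,m-1$, let
\[
A_j=\{u:\cH(u)>\kl^{-1}(j/m,c)\},\qquad F_j=\{u:\hH(u)\le j/m\}.
\]
The weights $\alpha_t/k_t$ are at most $1/m$, so Lemma~\ref{lem:conc}(i) gives $\Pr(u\in F_j)\le e^{-mc}$ for $u\in A_j$. By Lemma~\ref{lem:union},
\[
\Pr(\hat\lambda\in A_j,\ \hat U\subseteq F_j)\le2Ne^{-mc}=\delta/m .
\]
If the claimed bound fails, then $\hat a<1$ and this event occurs for $j=m\hat a$. Summing over $j$ proves the first statement.

Now let $\cU$ be symmetric. Put $c=\frac1m\log(N/\delta)$ and fix an integer $n\ge1$. Repeatedly choose a remaining center $\lambda_i$ whose value of $\cH$ is within $1/n$ of the supremum over the remaining centers, and delete all centers in $U(\lambda_i)$. By symmetry the chosen basins are pairwise separated, so the process ends within $N$ steps. It does not use the calibration data. By Lemma~\ref{lem:conc}(i), outside an event $E_n$ of probability at most $\delta$, every $i$ has $\cH(\lambda_i)\le\kl^{-1}(\hH(\lambda_i),c)$.

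A center $\lambda$ deleted at step $i$ has $\lambda_i\in U(\lambda)$ and $\cH(\lambda)\le\cH(\lambda_i)+1/n$. Outside $E_n$, all centers therefore satisfy
\[
\cH(\lambda)\le\kl^{-1}\Big(\sup_{U(\lambda)}\hH,\ c\Big)+\frac1n .
\]
Outside $\liminf_nE_n$ this holds without the term $1/n$, and $\Pr(\liminf_nE_n)\le\delta$ by Fatou's lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:conc}(ii) applied to $S_t$, we have $\cL_{\cD_t}(Q_t)\le\PB_t$ except with probability $\delta_t$. Conditionally on training, the discrepancy and the family $\cU$ are fixed, and the calibration data keep their distribution. So Lemma~\ref{lem:het} applies with failure probability $\delta_0$. Take a union bound and use Proposition~\ref{prop:dec}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let each of the $L$ trainable blocks lie in $\R^T$. Take $\theta_0=0$, and let every block of $\theta_t$ be the $t$th unit vector. Then $\theta_\lambda=\lambda$. All other weights are frozen. The tasks share one input distribution, and the first of two labels is always correct. Write $f_\theta(x)$ for the difference of the two scores, so that an error means $f_\theta(x)\le0$.

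It suffices to construct $f$ and basins $(\lambda_i,U_i)\in\cU$, $i\in[N]$, with three properties:
\begin{enumerate}
\item No teacher makes an error.
\item For a random input, the events that $\lambda_i$ errs have probability $p$ and are pairwise independent.
\item If some $\theta\in U_i$ errs at $x$, then $\lambda_i$ errs at $x$.
\end{enumerate}
Indeed, by the first property, \eqref{eq:h} is the error indicator. By the second, the events $\{\hH(\lambda_i)\le a\}$ are pairwise independent. By the binomial lower bound, their common probability is $\varepsilon\ge e^{-m\kl(a\|p)}/(m+1)\ge2\delta/N$. If $Y$ counts those that occur, then
\[
\Pr(Y>0)\ge\frac{(\E Y)^2}{\E Y^2}\ge\frac{N\varepsilon}{1+N\varepsilon}\ge\frac{2\delta}{1+2\delta}>\delta .
\]
By the third property, $\sup_{U_i}\hH=\hH(\lambda_i)$, which gives the conclusion.

\medskip\noindent\emph{Part (a).}
Take $N+T$ pairwise separated basins. Their centers are distinct, so we can keep $N$ basins whose centers are not checkpoints. The sets $U_j$ are closed. Hence there is $r>0$ such that each $\lambda_i$ has $\ell_1$-distance greater than $r$ from every checkpoint and from every $U_j$ with $j\ne i$.

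As in \cite{ssss}, we give each candidate its own input coordinate. Let $x\in\{0,1\}^N$ have independent Bernoulli$(p)$ coordinates, and put
\[
f_\theta(x)=1-2\sum_{i=1}^N\big[x_i-\|\theta-\lambda_i\|_1/r\big]_+ .
\]
This is a ReLU network in which $\theta$ enters through biases. At a checkpoint every summand vanishes. On $U_i$ only the $i$th summand can be nonzero, and only if $x_i=1$. Finally, $f_{\lambda_i}(x)=1-2x_i$. The three properties follow.

\medskip\noindent\emph{Part (b).}
Put $n=\lceil1/\rho\rceil$, and choose $r$ with $n-1<1/r<1/\rho$. The cube splits into $n^d$ cells of side at most $\rho$, and each cell contains at most one center of a separated family. The basins centered at $ru$, for $u\in\{0,\dots,n-1\}^d$, are pairwise separated. Hence $N(\cU)=n^d$, and we use these basins.

Let $\psi(z)=\mathrm{dist}(z,\mathbb Z)$ and $M=1/\min\{1-\rho/r,\ \psi(1/r)\}$. Then $1\le M<\infty$. Let $(x_0,x)$ be uniform on $[0,1]\times[0,1]^d$, and put
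\[
f_\theta(x_0,x)=\psi\big(x_0+\langle\theta,x\rangle/r\big)+M\zeta(\theta)-p/2,\qquad\zeta(\theta)=\sum_{i=1}^d\psi(\theta_{(i)}/r),
\]
where $\theta_{(i)}$ is the $i$th coordinate. A checkpoint has a coordinate equal to $1$, so there $M\zeta\ge1$ and $f>0$. This is the first property.

The center $ru$ errs exactly when $\psi(x_0+\langle u,x\rangle)\le p/2$. Modulo one, $x_0+\langle u,x\rangle$ is uniform and independent of $x$, and $\langle u'-u,x\rangle$ is uniform for $u'\ne u$. Thus $x_0+\langle u,x\rangle$ and $x_0+\langle u',x\rangle$ are independent and uniform modulo one. This gives the second property.

For the third, let $\|\theta-ru\|_\infty\le\rho$, and let $v$ be an integer vector nearest to $\theta/r$, so that $\zeta(\theta)=\|\theta/r-v\|_1$. If $v\ne u$, then $\zeta(\theta)\ge1-\rho/r$ and $f_\theta>0$. If $v=u$, then $f_\theta\ge f_{ru}+(M-1)\zeta(\theta)\ge f_{ru}$, because $\psi$ is $1$-Lipschitz and $\|x\|_\infty\le1$.

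To count units we use repeated folding, as in \cite{telgarsky}. On $[-2^j,2^j]$, apply $z\mapsto|z|$ and then $z\mapsto|z-2^i|$ for $i=j-1,\dots,0$. These maps preserve $\psi$ and end in $[0,1]$, where $\psi(z)=\frac12-|z-\frac12|$. So $O(j)$ ReLU units compute $\psi$ on that interval. We need $f$ only for $\theta\in[-1,2]^d$. There, one argument of $\psi$ is bounded by $1+2d/\rho$ and the other $d$ by $2/\rho$. The total is $O(d\log(2/\rho))$ units. \qed

\subsection{Proof of Proposition~\ref{prop:sep}}
Separated balls of radii $\rho,\rho'$ have centers more than $\max\{\rho,\rho'\}$ apart. The concentric balls of half the radius are therefore disjoint. Comparing volumes gives the upper bound in (i), and comparing $\Pi$-masses gives (ii). A maximal separated family in (i) covers $B(0,R)$, which gives the lower bound.

For (iii), there are $\binom{V+d}d$ vectors $v$. For each, split the cube into at most $2^V$ cells with sides $2^{-v_i}$. Two boxes of type $v$ centered in the same cell are not separated. For the lower bound, take $v=(V,0,\dots,0)$ and $2^V$ centers whose first coordinates are $1/(2^V-1)$ apart.

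For (iv), each ellipsoid contains the concentric ball of radius $\rho$, so (i) gives the upper bound. For the lower bound, apply the covering argument in dimension $d-1$ and lift the points to a hemisphere. This gives at least $(R/\sqrt{2R\rho})^{d-1}$ points of norm $R$ with pairwise distances greater than $\sqrt{2R\rho}$. Center an ellipsoid at each such point $\lambda$, with its shortest axis along $\lambda$. It lies in the slab $\{u:|\langle u-\lambda,\lambda/R\rangle|\le\rho\}$. Every other center $\lambda'$ lies outside this slab, because
\[
|\langle\lambda'-\lambda,\lambda/R\rangle|=\frac{\|\lambda'-\lambda\|^2}{2R}>\rho .
\]
Hence these basins are pairwise separated. \qed

\subsection{Proof of Lemma~\ref{lem:margin}}
We first show that for any unit vectors $u_1,\dots,u_n$ there is a vector $v$ with $\|v\|^2\le7n$ and with $\langle u_i,v\rangle\ge1$ for at least $n/8$ indices. Let $v=\sum_is_iu_i$ with independent uniform signs, and let $Y$ count these indices. An index $i$ is counted whenever $s_i=1$ and $\sum_{j\ne i}s_j\langle u_i,u_j\rangle\ge0$, which has probability at least $1/4$. Since $\E\|v\|^2=n$, we get $\E[8Y-\|v\|^2]\ge n$. Some choice of signs therefore has $8Y\ge n+\|v\|^2$. As $Y\le n$, both claims follow.

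Let $\gamma=\rho/\sqrt{7r}$, and let $G$ be the set of indices counted in the lemma. For $i\in G$, one of the sets defining $\{h_i=1\}$ lies within distance $\gamma$ of $\lambda$. Its unit normal $u_i$ has the property that $\langle u_i,\epsilon\rangle\ge\gamma$ implies $h_i(\lambda+\epsilon)=1$. If that set is all of $\R^d$, any unit vector will do.

Given a batch $I$, put $X=|I\cap G|$, and apply the first paragraph to $\min\{X,r\}$ indices in $I\cap G$. The perturbation $\epsilon=\gamma v$ has norm at most $\rho$. Hence
\[
8ba\ge\E\min\{X,r\}\ge r\,\E\frac{X}{r+X}.
\]
Put $\nu=\E X=b|G|/m$, which we may assume is positive. The assumptions on $I$ give $\E X^2\le\nu+\nu^2$. By Cauchy--Schwarz,
\[
\nu^2\le\E\frac X{r+X}\cdot\E[X(r+X)]\le\frac{8ba}r\,\nu\,(r+1+\nu).
\]
Since $8ba/r\le\frac12$ and $r+1\le2r$, this gives $\nu\le16ba+\nu/2$. Thus $\nu\le32ba$, that is, $|G|\le32am$. \qed

\subsection{Proof of Theorem~\ref{thm:ntk}}
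Write $D=R^2/\rho^2\ge1$.

\medskip\noindent\emph{Part (a).}
For each integer $r\ge1$, put $\sigma_r^2=\rho^2/(14r\log(Km))$. Apply Lemma~\ref{lem:conc}(ii) with $\eta=1$, prior $\Pi_r=\mathcal N(0,\sigma_r^2\mathrm{Id})$ and failure probability $\delta/(r(r+1))$. With probability at least $1-\delta$, all these bounds hold.

Fix $\|\lambda\|\le R$, take $r$ as in Lemma~\ref{lem:margin}, and let $Q=\mathcal N(\lambda,\sigma_r^2\mathrm{Id})$. Then $\KL(Q\|\Pi_r)\le7rD\log(Km)$. A halfspace containing $\lambda$ has $Q$-mass at least $\frac12$, so $\cH(\lambda)\le2\E_Q\cH$. A halfspace at distance greater than $\rho/\sqrt{7r}$ from $\lambda$ has $Q$-mass at most $\exp(-\rho^2/(14r\sigma_r^2))=1/(Km)$. Lemma~\ref{lem:margin} therefore gives $\E_Q\hH\le32a+1/m$. Altogether,
\[
\cH(\lambda)\le128a+\frac4m\Big(1+7rD\log(Km)+\log(r(r+1))+\log\frac1\delta\Big).
\]
To finish, use $1+\log(r(r+1))\le2r\le2rD\log(Km)$ and $r\le1+16ba$.

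\medskip\noindent\emph{Part (b).}
Use the parameters and checkpoints from the proof of Theorem~\ref{thm:lower}, so that $\theta_\lambda=\lambda$. With probability $p$, the input of task $t$ is uniform on $\{(t,l):l\in[L]\}$. Otherwise it is a special symbol $*$. The first label is always correct, and the score difference is $f_\lambda((t,l))=\lambda_t^l$ and $f_\lambda(*)=1$. Each teacher is error-free on its own task, so $\cH(\lambda)=\err(\theta_\lambda)$. We consider two choices of $p$.

First put $j=ba$, $\gamma^2=\rho^2/(j+\frac12)$ and $p=\min\{1,R^2/(2m\gamma^2)\}$. Let $c_x$ be the number of times the input $x=(t,l)$ occurs in the calibration data, and set $\lambda_t^l=\gamma\sqrt{c_x}$. Then $\E\|\lambda\|^2=\gamma^2pm\le R^2/2$, so $\|\lambda\|\le R$ with probability at least $\frac12$.

A perturbation that causes errors on a set $G$ of inputs has squared norm at least $\gamma^2\sum_{x\in G}c_x$. A perturbation of norm at most $\rho$ thus causes at most $j$ errors in the whole calibration sample. Hence $\hH^{\rho,b}(\lambda)\le j/b=a$. On the other hand, at least half of the $L$ inputs of each task are unseen, and $\lambda$ errs on them. Therefore
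\[
\cH(\lambda)\ge\frac p2\ge\frac18\min\Big\{1,\frac{D(1+ba)}m\Big\}.
\]

Next take $p=a/2$ and $\lambda=0$, so that $\cH(\lambda)=a/2$. Here $\hH^{\rho,b}(\lambda)$ is the fraction of calibration inputs other than $*$. By Markov's inequality it is at most $a$ with probability at least $\frac12$.

Choose the better of the two instances, and use $\max\{a/2,z/8\}\ge(a+z)/10$ with $z=\min\{1,D(1+ba)/m\}$. \qed

\subsection{Proof of Theorem~\ref{thm:kd}}
\emph{Part (a).}
Use the discrepancy $h_t(\lambda,x)=\min\{1,2\KL(p_t\|q_\lambda)\}$. If $\theta_\lambda$ errs on $(x,y)$, then $q_\lambda(y|x)\le\frac12$. Pinsker's inequality then gives
\[
1\le2(1-p_t(y|x))+\sqrt{2\KL(p_t\|q_\lambda)} .
\]
This remains true when each summand is capped at one. Since $\min\{1,z\}\le\sqrt z$,
\[
\mathbf 1[\theta_\lambda\text{ errs on }(x,y)]\le\sqrt{2(1-p_t(y|x))}+\sqrt{h_t(\lambda,x)} .
\]
Minkowski's inequality over $t\sim\bm\alpha$ and $(x,y)\sim\cD_t$ gives $\sqrt{\err(\theta_\lambda)}\le\sqrt{2\mathcal E}+\sqrt{\cH(\lambda)}$. Also $\sup_{B(\lambda,\rho)}\hH\le2J$. Now apply the symmetric case of Lemma~\ref{lem:het}, Proposition~\ref{prop:sep}(i), whose proof works for every $d\ge1$, and \eqref{eq:inv}.

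\medskip\noindent\emph{Part (b).}
Put $\kappa=1/(1+e^{4\xi})\le\frac12$. Call teacher $t$ \emph{confident} at $x$ if some label $y^*$ has $p_t(y^*|x)\ge1-\kappa/2$. Such a label is unique. Let $h_t(u,x)=1$ if the teacher is confident at $x$ and $g_x(u)_j\ge g_x(u)_{y^*}-2\xi$ for some $j\ne y^*$. Otherwise let $h_t(u,x)=0$. This discrepancy is polyhedral.

If $\theta_\lambda$ errs on $(x,y)$ and $p_t(y|x)\ge1-\kappa/2$, then $y=y^*$ and $h_t(\lambda,x)=1$. By Markov's inequality,
\[
\err(\theta_\lambda)\le2\mathcal E/\kappa+\cH(\lambda).
\]
Conversely, suppose that $h_t(u,x)=1$ and $\|u\|\le R+\rho$. Then $f_{\theta_u}(x)_j\ge f_{\theta_u}(x)_{y^*}-4\xi$ for some $j\ne y^*$, so $1-q_u(y^*|x)\ge\kappa$. Data processing and the Hellinger comparison give
\[
\KL(p_t\|q_u)\ge\kl\big(1-p_t(y^*|x)\,\big\|\,1-q_u(y^*|x)\big)\ge\big(\sqrt\kappa-\sqrt{\kappa/2}\big)^2\ge\kappa/12 .
\]
Hence $\hH^{\rho,b}(\lambda)\le12J/\kappa$. Apply Theorem~\ref{thm:ntk}(a) and use $1/\kappa\le2e^{4\xi}$. \qed

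\end{document}
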